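# The RESET Error Term Can Be Exponential in the Number of Servers under Nonpreemptive Backfilling

Claude

*Autonomous unpublished manuscript*

## Abstract

The RESET and MARC techniques of Grosof, Hong, Harchol-Balter and Scheller-Wolf express mean response time as an explicit prediction plus an error that stays bounded as the load varies. The techniques are offered for all finite skip models, including First Fit-$k$ backfilling of multiserver jobs. How the error depends on the number of servers $k$ was left unquantified.

We show that for nonpreemptive First Fit-$k$, the error can be exponential in $k$ on almost half of the stability region. For each $\rho_0\in(1/2,1)$ and all large even $k$, we construct a workload with three job classes and exponential durations whose rates do not depend on $k$. RESET predicts mean response time $(1+o(1))/(1-\rho)$ at load $\rho$. The true value is at least $e^{ck}$ at every load $\rho\in[\rho_0,1)$. Yet the At-least-$k$ system, which receives the same jobs and extra ones, holds only $O(k^2/(1-\rho))$ jobs on average.

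The example is close to extremal among workloads with exponential durations. The threshold $1/2$ is optimal when server needs are at most $k/2+1$ and rates lie in a fixed range. At fixed load, the exponent is optimal up to a factor $O(\log k)$ when rates and class probabilities are polynomial in $k$.

## 1 Introduction

In the multiserver-job (MSJ) model, a job holds several of the $k$ servers for its whole duration. Simple scheduling policies then leave servers idle while jobs wait, which makes mean response time hard to analyze.

**The RESET prediction:** Grosof, Hong, Harchol-Balter and Scheller-Wolf [1] showed that under First-Come First-Served (FCFS) service, mean response time $\mathbb E[T]$ satisfies

$$\mathbb E[T]=T^{\rm pred}+O_\lambda(1),\qquad T^{\rm pred}:=\frac1{\lambda^*}\,\frac{1+\Delta_d}{1-\rho},\qquad \rho:=\frac{\lambda}{\lambda^*}.\tag{1}$$

Here $\lambda$ is the arrival rate, and $O_\lambda(1)$ is bounded uniformly in $\lambda$. The constants $\lambda^*$ and $\Delta_d$ come from the saturated system, which never runs out of jobs. The RESET step of their proof compares the real system with an At-least-$k$ system, which is padded with extra jobs. The MARC step analyzes the padded system.

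**Backfilling:** Section 7 of [1] extends the method to finite skip models, in which only a bounded number of the oldest jobs may be served. The first example given [1, Appendix H.1] is First Fit-$k$, which scans the $k$ oldest jobs and serves those that fit. We study its nonpreemptive form.

**Can the error be made small?** The constant in $O_\lambda(1)$ depends on $k$ in an unspecified way. It is natural to hope for a polynomial bound. The error is small in the FCFS simulations of [1], and the intuition behind RESET is that padding adds about $k$ jobs.

**An exponential lower bound:** No subexponential bound holds for nonpreemptive First Fit-$k$. For any $\rho_0\in(1/2,1)$ and large even $k$, we give a three-class workload whose prediction is asymptotically that of an M/M/1 queue with unit service rate. Its true mean response time is at least $e^{ck}$ at all loads in $[\rho_0,1)$. The heavy-traffic formula is therefore inaccurate until $1-\rho$ is exponentially small. The loss occurs in the RESET step: padding this system *reduces* its mean queue length by an exponential factor.

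**Why it happens:** The scheduler has a fast mode and a slow mode, with throughputs in a ratio close to 2. Each mode sustains itself for an exponentially long time when jobs are plentiful. The saturated system is almost always in the fast mode. In the real system, the fast mode consumes the backlog that sustains it, and the scheduler keeps returning to the slow mode.

**Scope:** Our result is consistent with (1), whose constant may depend on $k$. It says nothing about FCFS or about preemptive First Fit-$k$. It is asymptotic, and our constants are far too large to describe practical values of $k$.

The remaining sections are:

- Section 2: prior work.
- Section 3: the model, the workload and basic lemmas.
- Section 4: the results and the intuition behind them.
- Sections 5 and 6: analysis of the saturated system and of the real system.
- Section 7: the upper bounds.

## 2 Prior work

### 2.1 The RESET and MARC formulas

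Grosof, Hong and Harchol-Balter [2] make the MARC error explicit for queues with Markov-modulated arrivals and service, and trace relative completions back to Falin and Falin [3]. Their bounds cover the At-least-$k$ system, but not its distance from the real system. Grosof and Ayhan [4] find how the leading term of (1) grows with $k$ under FCFS, when jobs need one server or all servers. We know of no earlier superpolynomial lower bound on the error term.

Baccelli, Olliaro, Ajmone Marsan and Marin [5] prove that MSJ FCFS is monotone and separable. Our example shows that backfilling can be very far from monotone in its input.

### 2.2 First Fit

Coffman and Stolyar [6] and Dantzer, Haddani and Robert [7] study the stability of First Fit with unlimited lookahead. Chen et al. [8] observe that nonpreemptive greedy policies, including First Fit, can alternate between long phases that each serve one class. Our fast mode is an alternation of this kind. The new feature is a second mode that coexists with it.

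### 2.3 Metastability

Several stable modes are known to coexist in some loss networks [9, 10]; see [11, 12] for the resulting metastability. Those models have many interacting nodes. Ours is a single queue, which remembers its mode through the order of its waiting jobs. Our exit-time estimates use exponential drift bounds in the style of Hajek [13].

## 3 Model

### 3.1 Nonpreemptive First Fit-$k$

Jobs arrive to $k$ servers as a Poisson process of rate $\lambda$. Each job belongs independently to one of finitely many classes. A class has a server need and an exponential duration.

The *front* consists of the $k$ oldest jobs present, whether or not they are in service. The other jobs form the *back*. A job is *admitted* when it enters the front, and we may draw its class at that moment. A job is *waiting* if it is admitted but not in service.

After each arrival or completion, and any resulting admission, the scheduler scans the waiting jobs from oldest to youngest. It starts each job that fits in the idle servers. Started jobs run to completion. We call this the *open system*.

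We consider only states that this policy can produce. In these states, no job is in service while an older job of equal or smaller need is waiting.

### 3.2 Saturated and At-least-$k$ systems

These definitions are from [1]. The *saturated system* always holds $k$ jobs, and admits a fresh job at each completion. The *At-least-$k$ system* is the open system with a fresh job added whenever a completion would leave fewer than $k$. Its front evolves as the saturated system.

In the saturated system, let $C(t)$ count completions and let $\lambda^*$ be the throughput. Let $Y$ be the time-stationary state, and $Y_d$ the stationary state just after a completion. The *relative completions* function is

$$\Delta(y)=\lim_{t\to\infty}\big(\mathbb E_y[C(t)]-\lambda^*t\big).$$

Then $\mathbb E[\Delta(Y)]=0$, and $C(t)-\lambda^*t+\Delta(Y_t)$ is a martingale. We write $\Delta_d=\mathbb E[\Delta(Y_d)]$. Section 7 checks that the saturated system has one recurrent class and that the open system is stable for $\rho<1$.

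In stationarity, $\mathbb E[C(t)(C(t)-1)]=2\lambda^*\int_0^t\mathbb E_{Y_d}[C(t')]\,dt'$. It follows that

$$1+2\Delta_d=\lim_{t\to\infty}\frac{\operatorname{Var}C(t)}{\lambda^*t}.\tag{2}$$

### 3.3 The workload

Let $k$ be even. The parameters are $\beta\in(1/2,1)$, an integer $m$, and $\varepsilon>0$. Set

$$u=\lfloor\varepsilon k\rfloor,\qquad Z=(m+1)u,\qquad \mu=m/\beta,\qquad\gamma=1-\beta.$$

| Class | Server need | Service rate | Probability |
|---|---|---|---|
| A | $k/2+1$ | $1$ | $1/Z$ |
| B | $k/2-1-3u$ | $\mu$ | $m/Z$ |
| small | $1$ | $1$ | $1-1/u$ |

Jobs of classes A and B are *wide*. A job is wide with probability $1/u$.

Given $\rho_0>1/2$, fix $\beta$ with $\rho_0(1+\beta)>1$. Then choose, **in this order**, $m$ large, an auxiliary constant $\eta>0$ small, $\varepsilon$ small, and $k$ large. Each choice may depend on the earlier ones.

The letter $K$ denotes absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. They may depend on the parameters, but not on $\rho$.

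Only one A runs at a time, so $\lambda^*\le Z$. We take $Z\le k/8$. The total transition rate is then at most $\Lambda:=2k$.

### 3.4 Notation

| Symbol | Meaning |
|---|---|
| $x_A,\ x_B,\ z$ | numbers of A, B and small jobs in the front |
| $n_A,\ n_B,\ s$ | numbers of A, B and small jobs in service |
| $N$ | number of jobs in the system |
| $g=(k-N)^+$ | empty places in the front |
| $v=k-x_A-x_B=z+g$ | places in the front not held by wide jobs |
| $w=n_A+\mu n_B$ | completion rate of wide jobs |
| $R=x_A-x_B/m$ | surplus of A jobs |

Let $G$ be the generator. Let $\Gamma f$ be the rate-weighted sum of the squared jumps of $f$. An admission changes $R$ by zero on average. Checking each type of transition gives, in both the open and saturated systems,

$$GR=\frac{n_B}{\beta}-n_A,\qquad G\Big(v-\frac gu\Big)=w-\frac{w+s}{u}.\tag{3}$$

### 3.5 Hidden jobs

A waiting job is *unseen* if an older small job is waiting. A waiting wide job is *unlabelled* if it is not unseen and an older B is waiting. Both kinds are *hidden*. Let $r$ be the number of waiting A jobs that are not hidden.

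For $u\le h\le k$, a state is *$h$-regular* if $|R-r|\le h$ and at most $h$ wide jobs are unseen.

The *masked state* erases the class of each unseen job, and records only "wide" for each unlabelled job. A starting distribution is *proper* if, given the masked state, the erased classes are independent with their prior distributions. For an unlabelled job, the prior is conditioned on being wide. The simplified saturated system of [1] delays sampling in a similar way.

The *frozen system* is the saturated system with all completions of A jobs suppressed.

**Lemma 3.1 (Scheduling facts).**

- (a) Two A jobs, or three wide jobs, never run together. If two wide jobs run, then $s\le6u+2$, and $s\le 3u$ if one of them is an A.
- (b) If a B is waiting and exactly one wide job runs, then $s>3u$. If a wide job is waiting and none runs, then $s\ge k/2$.
- (c) If at most one wide job runs, then $s\ge\min(z,k/2-1)$.
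- (d) If $r\ge1$, a completing A is replaced at once by an A. So is a completing B that is the only wide job running, if $s<k/2$.
- (e) Suppose a transition from an $h$-regular state with surplus $R$ lowers the number of running wide jobs from two to one. Then afterwards $v\ge k-R-2h$.

**Lemma 3.2 (Hidden classes are fresh).** In the open, saturated and frozen systems, the masked process from a proper start is Markov. Given its history up to a stopping time, the current state is proper. The steady states of the open and saturated systems are proper. A proper state fails to be $h$-regular with probability at most $3e^{-h^2/(3k)}$.

### 3.6 Drift bounds

**Lemma 3.3.** Let $X$ be a Markov chain with total rate at most $\Lambda$.

- (a) For any set $F$, $\ \mathbb P(X\text{ visits }F\text{ in }[0,t])\le(1+\Lambda t)\sup_{t'\le t}\mathbb P(X_{t'}\in F)$.
- (b) At a state where $\Psi$ has jumps at most $1/\theta$ and $G\Psi\le-\theta\,\Gamma\Psi$, we have $Ge^{\theta\Psi}\le0$.
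- (c) If $f\ge0$ and $Gf\le b$ until a stopping time, with $b\ge0$, then the stopped process reaches $f\ge a$ by time $t$ with probability at most $(f(X_0)+bt)/a$.

*Proofs deferred to Appendix A.*

## 4 Results

**Theorem 4.1 (Exponential error).** Let $\rho_0\in(1/2,1)$. There are $\beta,m,\varepsilon$ and $c>0$ such that, for all large even $k$, the workload of Section 3.3 under nonpreemptive First Fit-$k$ satisfies:

- (a) $T^{\rm pred}=\dfrac{1+o(1)}{1-\rho}$ for all $\rho<1$.
- (b) The At-least-$k$ system holds $O\Big(\dfrac{k^2}{1-\rho}\Big)$ jobs on average, for all $\rho<1$.
- (c) $\mathbb E[T]\ge e^{ck}$ for all $\rho\in[\rho_0,1)$.

Using the same two statistics in a different formula cannot remove the error.

**Corollary 4.2.** In the setting of Theorem 4.1, let $\rho_0\le\rho\le1-e^{-ck/2}$. Then

$$\mathbb E[T]-T^{\rm pred}\ge\tfrac12e^{ck}\qquad\text{and}\qquad \mathbb E[T]/T^{\rm pred}\ge\tfrac12e^{ck/2}.$$

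A second workload has the same $k$, $\lambda^*$ and $\Delta_d$, and has mean response time at most $T^{\rm pred}$.

*Proof.* The inequalities follow from (a) and (c). By (a), $\Delta_d>0$ for large $k$, since Section 5 shows that $\lambda^*\to\infty$. Let every job need $k$ servers. Give durations a two-phase hyperexponential distribution with mean $1/\lambda^*$ and squared coefficient of variation $1+2\Delta_d$. By (2), this M/G/1 queue has the same $\Delta_d$. Its mean response time is $\frac1{\lambda^*}\big(1+\frac{\rho(1+\Delta_d)}{1-\rho}\big)\le T^{\rm pred}$. ∎

The next result limits how much worse an example could be.

**Theorem 4.3 (Upper bounds).** Consider nonpreemptive First Fit-$k$, with $k$ even and finitely many exponential classes whose rates lie in $[1,\bar\mu]$.

- (a) If all server needs are at most $k/2+1$ and $\rho<1/2$, then $\mathbb E[T]\le 3\bar\mu\,\mathbb E[\text{server need}]/(1-2\rho)$.
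- (b) Suppose $\bar\mu\le k^a$, and some class of largest need has probability at least $k^{-a}$. Then $\mathbb E[T]\le k^{K(a+1)k}/(\rho(1-\rho))$ for all $\rho<1$.

Our workload meets both hypotheses, and its mean server need is $O(1)$. Its mean response time is therefore $O(1)$ at each fixed load below $1/2$, and exponentially large at each load above $\rho_0$.

### 4.1 Intuition: the two modes

This subsection is informal, and the proofs do not rely on it.

B jobs bring $\beta$ units of running time per A job. If wide jobs run one at a time, the system serves A jobs at rate $1/(1+\beta)\approx1/2$. If B jobs run beside A jobs, it serves A jobs at rate 1. The second arrangement requires $s\le3u$.

In a full front, a wide completion usually hands its place to a small job. That place returns to a wide job after about $u$ time units. So the number of small jobs tends toward $u$ times the completion rate of wide jobs.

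**Slow mode:** A and B jobs are interleaved in arrival order. Wide jobs complete at rate about $m/2$, so about $mu/2$ small jobs run. They block a second wide job, so the order stays interleaved.

**Fast mode:** The oldest jobs form a long run of A jobs. Wide jobs complete at rate 1, so the small jobs drain toward $u$. When $3u$ remain, a B starts, and the B jobs in the front are then served one after another. This leaves a longer run of A jobs, and the cycle repeats.

Under saturation the run grows to fill most of the front, which makes the fast mode much harder to leave than the slow one. In the open system, the fast mode serves A jobs faster than they arrive, and the run disappears.

## 5 Saturated system proofs

In this section $g=0$ and $z=v$. Let $y^*$ be the state whose front holds $k$ jobs of class A. We show that the system reaches $y^*$ much sooner than it stops serving A jobs after leaving $y^*$.

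A state with $n_A=1$ is *on* if $n_B=1$, and *off* if $n_B=0$. By (3), $R$ drifts up in on states and down in off states. We add a correction that evens out the drift. Let $\kappa=\gamma/(2m)$, and define

$$\Psi=R-\phi,\qquad \phi=\begin{cases}\kappa v&\text{in on states},\\ \kappa v/2+6u\ln^+(v/u)&\text{in off states.}\end{cases}$$

We take $\varepsilon$ so small that

$$6u\ln(k/u)\le\kappa\eta k/2.\tag{4}$$

Then $0\le\phi\le k/m$.

**Lemma 5.1 (Drift in the fast mode).** There is $\theta>0$, depending only on $\beta$, with the following property. Let $u\le h\le k/8$. Consider an $h$-regular state with $n_A=1$ and $R<(1-\eta)k-2h$.

- (a) If $R>h$, then every transition preserves $n_A=1$. Moreover $G\Psi\ge\gamma/4$ and $Ge^{-\theta\Psi}\le0$.
- (b) In the frozen system, $G\Psi\ge1$ and $Ge^{-\theta\Psi}\le0$.

*Proof.* If $R>h$, then $r\ge1$, so $n_A=1$ is preserved by Lemma 3.1(d).

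In an off state, $s\ge v/3$ by Lemma 3.1(c). Also $s>3u$: either a B is waiting and Lemma 3.1(b) applies, or $x_B=0$ and $v=k-R>\eta k$.

For each transition, let $D$ be the change in $\Psi$ computed with the formula for $\phi$ that applied *before* the transition. The true change is at least $D$:

- A switch from off to on requires $s\le3u+1$ beforehand. It therefore ends with $3u\le v\le3u+2$, where the on formula is smaller.
- A switch from on to off ends with $v>\eta k$, by Lemma 3.1(e). There the off formula is smaller, by (4).

Write $\langle\cdot\rangle$ for the rate-weighted sum over transitions, and put $a=s/u$. We always have $|D|\le4$.

*On states.* Here $a\le3$. By (3),

$$\langle D\rangle\ge1/\beta-1-\kappa(\mu+1)\ge\gamma/4.$$

In the frozen system, $\langle D\rangle\ge1/\beta-\kappa\mu\ge1$. Completions of A jobs and admissions of wide jobs have total rate at most 5. The only other transitions with $D\ne0$ replace a B by a small job. These have rate at most $2m$ and $|D|\le2/m$. Hence $\langle D^2\rangle\le K$.

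*Off states.* Here $v$ falls at rate $a>3$ and rises at rate at most 1. The function $\phi$ is concave for $v\ge u$, with $\phi'(v)=\kappa/2+6u/v$. Therefore

$$\langle D\rangle\ge-1+(a-1)\phi'(v)\ge-1+\frac{a\kappa}3+\frac{4s}v\ge\frac13+\frac{a\kappa}3.$$

In the frozen system, $\langle D\rangle\ge a\phi'(v)\ge2+a\kappa/2$. When a wide job replaces a small one, the mean squared change in $R$ is $1/m$. Hence

$$\langle D^2\rangle\le 16+2a/m+2a\,\phi'(v-1)^2\le K(1+a/m).$$

In all cases, $\langle D\rangle\ge\gamma(1+a/m)/8$ and $\langle D^2\rangle\le K(1+a/m)$. Take $\theta=\min(1/4,\gamma/(8K))$. Then $\langle e^{-\theta D}-1\rangle\le-\theta\langle D\rangle+\theta^2\langle D^2\rangle\le0$. ∎

Let $c_1=\min(\theta/4,1/192)$. This constant does not depend on $m$, $\eta$ or $\varepsilon$.

**Lemma 5.2 (The fast mode persists).** From $y^*$, the probability of reaching $n_A=0$ by time $t$ is at most $4(1+\Lambda t)e^{-c_1k}$.

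*Proof.* Take $h=k/8$ and $\eta\le1/4$. By Lemmas 3.2 and 3.3(a), some state is irregular with probability at most $3(1+\Lambda t)e^{-k/192}$.

Otherwise, Lemma 3.1(d) shows that $R$ must fall from $k$ to at most $k/8$ before $n_A$ can become 0. Consider a transition at which $R$ falls below $k/2$. To continue down to $k/8$, the function $\Psi$ must fall by at least $3k/8-2-k/m\ge k/4$. By Lemma 5.1(a) and optional stopping, it does so before $R$ returns to $k/2$ or regularity fails with probability at most $e^{-\theta k/4}$. The expected number of transitions by time $t$ is at most $\Lambda t$. ∎

**Lemma 5.3 (Return to $y^*$).** From any proper start, the system reaches $y^*$ by time $k^3$ with probability at least $e^{-c_1k/20}$.

*Proof.* **Step 1: Start an A.** No A leaves while $n_A=0$, so an A starts by the time $k$ of them have been admitted. Admissions occur at rate at least 1, so the expected time is at most $kZ\le k^2/8$. With probability at least $7/8$, an A is running by time $k^2$. Restart the clock at that moment. The state is proper by Lemma 3.2.

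**Step 2: Build a surplus.** Condition on this A running for at least $t_0=10k/m$ more time. This event has probability $e^{-10k/m}$. The conditioned system is frozen until $t_0$ and is saturated afterwards. By Lemmas 3.2 and 3.3(a), it is $u$-regular throughout $[0,2k^2]$ with probability $1-o(1)$.

Let $\tau_1$ be the first time that $R\ge3k/m$ or $u$-regularity fails. A regular state has $R\ge-u$. Lemma 5.1(b) thus gives

$$\mathbb E[\min(\tau_1,t_0)]\le 4k/m+u+2\le5k/m.$$

So $\tau_1<t_0$ with probability at least $1/2$.

From a state with $R\ge3k/m$, run until regularity fails, $R\le u$, or $R\ge(1-\eta)k-2u$. By Lemma 5.1, this takes expected time at most $4k/\gamma$. It ends at $R\le u$ with probability at most $e^{-\theta(2k/m-u)}=o(1)$.

Hence, with conditional probability at least $1/3$, we reach a state with $n_A=1$ and $x_A\ge(1-2\eta)k$ by time $2k^2$.

**Step 3: Fill the front.** Let $i=(k-x_A)+x_B$, so that $i\le4\eta k$. Call a transition *useful* if it replaces a non-A job by an A, or a B by a small job. Call it *harmful* if an A completes or a B is admitted. Useful transitions lower $i$. A transition of neither kind replaces one small job by another.

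Let $U$ be the useful rate. The harmful rate is at most $1+mU$. If a B is running, then $U\ge1$. Otherwise $U=s/Z$, and $s\ge\min(i/2,3u)$ by Lemma 3.1(b,c). So the next useful or harmful transition is useful with probability at least

$$\frac{\min(i/(2u),1)}{(m+2)^2}.$$

Take the product over $i$ and use $n!\ge(n/e)^n$. We reach $y^*$ with no harmful transition with probability at least $(m+2)^{-8\eta k}e^{-2u}$. Doing so in time longer than $k^2$ requires a single A to run that long, which has probability $e^{-k^2}$.

Finally, our order of choosing parameters lets us arrange that $10/m+8\eta\ln(m+2)+2\varepsilon<c_1/20$. Multiplying the three bounds proves the lemma. ∎

### 5.1 Proof of Theorem 4.1(a,b)

A *cycle* starts in $y^*$ and ends at the first time $\tau\ge1$ at which the state is $y^*$. Let $I=1-n_A$ and $J=\int_0^\tau I\,dt$. The stationary mean of $I$ is $\bar I=\mathbb E[J]/\mathbb E[\tau]$.

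Put $H=k^3e^{c_1k/20}$. Applying Lemma 5.3 repeatedly gives $\mathbb E[\tau^4]\le KH^4$ and $\mathbb P(\tau>2kH)\le e^{-k}$. Lemma 5.2 then gives $\mathbb P(J>0)\le e^{-0.9c_1k}$. Since $J\le\tau$, Cauchy–Schwarz gives $\mathbb E[J^2]\le e^{-0.3c_1k}$. Consequently,

$$\bar I\le e^{-0.15c_1k},\qquad \mathbb E[(J-\bar I\tau)^2]=o(1),\qquad \mathbb E[J\tau]+\bar I\,\mathbb E[\tau^2]=o(1).\tag{5}$$

Write the number of A admissions by time $t$ as $C(t)/Z+M_1(t)$. Write the number of A completions as $\int_0^tn_A+M_2(t)$. Then $M_1$ and $M_2$ are martingales. They are orthogonal, because the admitted class is independent of the completing class. Subtracting,

$$\frac{C(t)}Z=t-\int_0^tI+M_2(t)-M_1(t)+x_A(t)-x_A(0).\tag{6}$$

In particular, $\lambda^*=Z(1-\bar I)$.

**Part (a).** In stationarity, $M_2(t)-M_1(t)$ has variance $(1-\bar I)(2-1/Z)t$. The asymptotic variance rate of $\int I$ is $\mathbb E[(J-\bar I\tau)^2]/\mathbb E[\tau]=o(1)$. So (6) gives $\lim_t\operatorname{Var}C(t)/t=(2+o(1))Z^2$. By (2),

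$$\frac{1+\Delta_d}{\lambda^*}=\frac1{2\lambda^*}+\frac{(2+o(1))Z^2}{2(\lambda^*)^2}=1+o(1).$$

**Part (b).** Let $\sigma$ be the hitting time of $y^*$. Optional stopping and (6) give

$$\Delta(y)-\Delta(y^*)=\mathbb E_y[C(\sigma)-\lambda^*\sigma]=Z\Big(k-x_A(y)-\mathbb E_y\int_0^\sigma(I-\bar I)\Big).$$

From any time in a cycle, $y^*$ is reached by the end of that cycle. For a stationary start, (5) therefore gives

$$\mathbb E\int_0^\sigma(I+\bar I)\le\frac{\mathbb E[\tau(J+\bar I\tau)]}{\mathbb E[\tau]}=o(1).$$

Since $\mathbb E[\Delta(Y)]=0$, it follows that $\mathbb E|\Delta(Y)|\le2Z(k+1)$. Every transition is a completion, so $\mathbb P(Y_d=y)\le(\Lambda/\lambda^*)\mathbb P(Y=y)$. Hence $\mathbb E|\Delta(Y_d)|=O(k^2)$.

Let $Q$ be the back length of the At-least-$k$ system, and let $\mu_{y,y'}$ be the saturated transition rates. The drift computation in [1, Section 5], with test function $\frac12(Q-\Delta(Y))^2$, gives the exact identity

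$$(\lambda^*-\lambda)\mathbb E[Q]=\frac{\lambda+\lambda^*}2+\lambda^*\Delta_d-\mathbb E\Big[\mathbb 1_{Q=0}\sum_{y'}\mu_{Y,y'}\big(\tfrac12+\Delta(y')\big)\Big].$$

Thus $\mathbb E[Q]\le(1+2\mathbb E|\Delta(Y_d)|)/(1-\rho)=O(k^2/(1-\rho))$. ∎

## 6 Open system proofs

Throughout this section the open system is stationary, with $\rho\in[\rho_0,1)$. Let $\nu=\lambda/Z=\rho(1-\bar I)$ be the arrival rate of A jobs. For large $k$,

$$\nu\ge1/2,\qquad\nu(1+\beta)\ge1+\delta,\qquad\text{where }\delta=\tfrac12\big(\rho_0(1+\beta)-1\big).$$

Call a state *double* if two wide jobs run. Call any other state *tight* if $v<10u$, and *loose* if $v\ge10u$. Define the *entry set*

$$\mathcal E=\{\text{loose states with } r\le11u,\text{ and with } n_A=1\text{ or }z\le k/4\}.$$

Lemma 6.2 shows that $\mathcal E$ is visited often. Lemma 6.3 shows that a visit has a sufficient chance of starting an exponentially long period with no double state.

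We first dispose of fronts with many empty places and few small jobs. Let $d=\min(g,(10u-z)^+)$, and call a state *starved* if $d\ge u$. A state that is not starved satisfies

$$z>\min(v,10u)-u.\tag{7}$$

**Lemma 6.1.** $\mathbb P(\text{starved})\le2(33/m)^{u-1}$.

*Proof.* Each transition changes $d$ by at most 1. When $d\ge1$, small arrivals lower $d$, and have rate at least $mu/3$. Only completions raise $d$, and they have rate at most $11u$. Balancing flows gives $\mathbb P(d=j+1)\le(33/m)\mathbb P(d=j)$ for $j\ge1$. Now sum over $j$. ∎

### 6.1 Reaching the entry set

**Lemma 6.2.** There is $c_2>0$, independent of $k$ and $\rho$, such that

$$1-\nu\le k^2\big((1+\Lambda k)\,\mathbb P(\mathcal E)+e^{-c_2k}\big).$$

*Proof.* We have $\mathbb P(n_A=0)=1-\nu$. By Lemma 3.1(d), periods with $n_A=0$ begin at rate at most $\mathbb P(n_A=1,r=0)$. From any state, the expected time to the next admission is at most 2. As in Step 1 of Lemma 5.3, these periods have mean length at most $2kZ\le k^2$. Hence

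$$1-\nu\le k^2\,\mathbb P(n_A=1,\ r=0).$$

Let $\Omega$ be the event that the following hold on $[0,k]$:

- Every state is $u$-regular and not starved.
- Over every subinterval, the changes in $R$ and $v$ are within $u$ of the integrals of the respective drifts in (3).

The functions $R$ and $v-g/u$ have jumps at most 2 and have $\Gamma=O(1)$. Also $g/u=O(1)$. Bernstein's inequality for martingales, with Lemmas 3.2, 3.3(a) and 6.1, gives $\mathbb P(\Omega)\ge1-e^{-c_2k}$.

By Lemma 3.3(a), it remains to prove this claim: *on $\Omega$, if $n_A=1$ and $r=0$ at time $k$, then the path visits $\mathcal E$ during $[0,k]$.*

At time $k$ we have $R\le u$. If that state is loose, it lies in $\mathcal E$. Otherwise, let $[t_0,k]$ be the longest final subinterval on which $R<10u$ and no state is loose. By Lemma 3.1(e), a double period in this interval could end only in a loose state. So the interval is a tight part followed by a double part, and either part may be empty.

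*The double part.* Here $R$ has drift at least $1/\beta-1\ge\gamma$. So $R\le2u$ throughout this part. Since $R\ge-u$, its length is at most $3u/\gamma\le k/2$.

*The tight part.* Here $x_A+x_B>k-10u$ and $x_A\le10u+k/m$, so a B is waiting. By Lemma 3.1(b), exactly one wide job runs and $3u<s<10u$. In the last state of this part, $R\le2u+2$.

Suppose that $R\ge9u$ at some time in the tight part. Follow the path until $R$ is first at most $2u+2$. During this time $r\ge1$, so every completing wide job is replaced by an A. Thus, after at most one initial B, only A jobs run, for some length of time $a$. The fall in $R$ forces $a\ge6u-2$. While A jobs run, $v$ has drift at most $-2$. So $v$ falls by at least $2a-u>10u$, which is impossible in tight states. Therefore $R<9u$ on all of $[t_0,k]$.

*The interval does not begin at 0.* If $t_0=0$, the tight part has length $L\ge k/2$. Let $b$ be the time within it during which a B runs. The drift of $v$ is at least $\mu n_B-11$, so $\mu b\le11L+11u$ and $b\le12L/m$. The change in $R$ over the tight part is then at most

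$$2b-(L-b)+u\le-L/2+u.$$

This contradicts $-u\le R<9u$.

*The state just before $t_0$.* It has $R<9u+2$, so it is loose and has $r\le11u$. By (7) and Lemma 3.1(c), it has $s>9u$. The next state is therefore not double, and must be tight. Hence $v=10u$ just before $t_0$, and that state lies in $\mathcal E$. ∎

### 6.2 Staying in the slow mode

**Lemma 6.3.** Let $t_*=e^{300u}$. Then

$$\mathbb P(\text{no double state in }[0,t_*])\ge e^{-235u}\,\mathbb P(\mathcal E)-e^{-240u}.$$

*Proof.* Condition on the masked state at time 0, and on which unseen jobs are wide. This determines whether the state lies in $\mathcal E$; suppose that it does. At most $11u+2$ wide jobs have a known class. These are the $r$ waiting A jobs that are not hidden, the oldest waiting B, and the job in service. All other wide jobs, present or future, have i.i.d. classes.

Define a *single-lane system* with the same initial state, arrivals and admission rule. It serves the wide jobs of the front one at a time, starting them in arrival order. It serves the oldest $\min(z,k/2-1)$ small jobs. By Lemma 3.1(b,c), this agrees with the real system at time 0. Steps 1–4 concern the single-lane system.

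**Step 1: Bring $z$ down to $k/4$.** If $z>k/4$ initially, then an A is running. While that A runs and $z>k/4$, the drift of $z$ is at most $-k/(4u)$:

- If the back is nonempty, $z$ cannot rise, and it falls at rate $s/u$.
- If the back is empty, $z$ falls at rate $s>k/4$ and rises at rate at most $k/8$.

If the A never completed, reaching $z\le k/4$ would take expected time at most $3u+1$. By Jensen's inequality, it happens before the A completes with probability at least $e^{-3u-1}$.

**Step 2: Clear the jobs of known class.** These are the first wide jobs to be served. Suppose $v=10u$ at some moment during the service of one of them. We then require all further admissions before its completion to be small.

If all those admissions are small, their number is at most $g\le10u$ plus the number of small completions. This total has mean at most $20u$. By Jensen's inequality, the requirement holds with probability at least $(1-1/u)^{20u}\ge e^{-21}$.

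A wide completion never lowers $v$. So with probability at least $e^{-21(11u+2)}$, all jobs of known class complete while $v\ge10u$. Steps 1 and 2 do not depend on the classes of the other wide jobs. We may now draw each such class when the job starts service.

**Step 3: Keep $v$ above $8u$.** Define

$$\hat v=v-2g/u,\qquad\Phi=-u\ln\hat v+4n_A,\qquad\lambda'=\lambda\,\mathbb 1_{g>0}.$$

Since $g\le v$, we have $0\le\Phi+u\ln v\le7$. For $v>8u$, the jumps of $\Phi$ are at most 5.

Consider a state with $8u<v\le mu/24$. One wide job runs, and $s\le v$. As in (3),

$$G\hat v\ge w-\frac{2(w+s)}u+\frac{\lambda'}u.$$

Both $|G\hat v|$ and $\Gamma\hat v$ are $O(1)$. Taylor's theorem therefore gives

$$G(-u\ln\hat v)\le2-\frac{wu}v-\frac{\lambda'}v+o(1).$$

If an A runs, then $G(4n_A)=-4m/(m+1)$. If a B runs, then $G(4n_A)=4\mu/(m+1)\le8$ and $wu/v\ge24$. In both cases,

$$G\Phi\le-\Big(1+\frac{wu}{2v}+\frac{\lambda'}v\Big).$$

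Changes in $n_A$ have rate at most 2, so

$$\Gamma\Phi\le K\Big(1+\frac{u^2}{v^2}\Big(w+\frac{s+\lambda'}u\Big)\Big)\le K\Big(1+\frac{wu}{2v}+\frac{\lambda'}v\Big).$$

By Lemma 3.3(b), $Ge^{\theta_0\Phi}\le0$ in these states, for an *absolute* constant $\theta_0>0$. In states with $v>mu/24$, we have $Ge^{\theta_0\Phi}\le K\Lambda(mu/24)^{-\theta_0u}$.

By Lemma 3.3(c), the probability of going from $v\ge10u$ to $v=8u$ within time $t_*$ is at most

$$K\Big((4/5)^{\theta_0u}+\Lambda t_*(192/m)^{\theta_0u}\Big).$$

This is $o(1)$ once $m$ exceeds an absolute constant.

**Step 4: Keep $z$ below $k/3$.** When $z>k/4$, it falls at least twice as fast as it rises. With a nonempty back, this is because $s/u\ge k/(4u)\ge2\mu$. With an empty back, use the rates from Step 1. Apply Lemma 3.3(c) to $2^z$. After Step 1, $z$ exceeds $k/3$ within time $t_*$ with probability at most $(1+\Lambda t_*)2^{-k/12}$. For small $\varepsilon$, this is at most $e^{-300u}$.

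**Step 5: Return to the real system.** Steps 1–4 all succeed with probability at least

$$e^{-3u-1}\big(\tfrac12e^{-231u-42}-e^{-300u}\big)\ge e^{-235u}.$$

Couple the two systems for as long as they agree. Suppose that Steps 1–4 succeed and that the real system is never starved on $[0,t_*]$. We show by induction over transitions that they agree on all of $[0,t_*]$.

Before a transition, $v>8u$, so $z>7u$ by (7). At least $7u$ small jobs stay in service through the transition, so no second wide job can start. If the A of Step 1 is still running, both systems then serve $\min(z,k/2-1)$ small jobs. Otherwise $z\le k/3$, so all small jobs fit together with any one wide job. First Fit-$k$ then serves every small job, and starts the oldest waiting wide job if none is running. This is what the single-lane system does.

By Lemmas 6.1 and 3.3(a), the stationary system is starved at some time in $[0,t_*]$ with probability at most $2(1+\Lambda t_*)(33/m)^{u-1}$. This is at most $e^{-240u}$ once $m$ exceeds an absolute constant. ∎

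### 6.3 Proof of Theorem 4.1(c)

Here we draw classes at arrival. Let $N_A$ and $N_B$ count the A and B jobs in the whole system. Put $c_3=\min(c_2,\varepsilon)/2$.

First suppose that $1-\nu<e^{-c_3k}$. Jobs of class A are served one at a time, so $N_A$ dominates an M/M/1 queue with load $\nu$. Hence $\mathbb E[N]\ge\nu/(1-\nu)\ge e^{c_3k}/2$.

Now suppose that $1-\nu\ge e^{-c_3k}$. Lemma 6.2 gives $\mathbb P(\mathcal E)\ge e^{-u}$. By Lemma 6.3, there is no double state in $[0,t_*]$ with probability at least $\frac12e^{-236u}$.

Let $W=N_A+N_B/\mu$, so that $0\le W\le N$. The drift of $W$ is $\nu(1+\beta)-n_A-n_B$, which is at least $\delta$ outside double states. Its martingale part has variance at most $4t$ at time $t$. Chebyshev's inequality gives

$$\mathbb P\big(W(t_*)\ge\delta t_*/2\big)\ge\tfrac12e^{-236u}-\frac{16}{\delta^2t_*}\ge\tfrac14e^{-236u}.$$

By stationarity, $\mathbb E[N]\ge\delta e^{64u}/8$.

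In both cases, Little's law and $\lambda\le k$ give $\mathbb E[T]\ge e^{ck}$, with $c=c_3/2$. ∎

## 7 Upper bound proofs

We use the Foster–Lyapunov criterion and its comparison bound [14]. The bound says that if $f,f_1,f_2\ge0$ and $Gf\le-f_1+f_2$, then $\mathbb E[f_1]\le\mathbb E[f_2]$ in steady state.

*Proof of Theorem 4.3(b).* In the saturated system, call the jobs present initially *old*. Suppose that all admissions belong to the given class of largest need. No new job can start while an old job waits, so some old job is running for as long as any remains.

With probability at least $k^{-(2a+1)k}$, each of the next $k$ transitions completes an old job and admits that class. This leads to a fixed state $y^*$, so there is one recurrent class. Total rates lie in $[1,k^{a+1}]$, so the mean hitting time of $y^*$ is at most $k^{(2a+1)k+1}$. By optional stopping,

$$|\Delta(y)-\Delta(y^*)|\le L:=k^{(2a+1)k+a+2}.$$

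In the open system, with back length $q$ and front $y$, let

$$V=\big(q-\Delta(y)+\Delta(y^*)-L-1\big)^+,$$

and set $V=0$ when the front is not full. Then $V=0$ whenever $q\le1$. When $q\ge1$, the drift of $q-\Delta(y)$ is $\lambda-\lambda^*$. Therefore

$$GV^2\le-2(\lambda^*-\lambda)V+2k^{a+1}(2L+1)^2.$$

This proves stability for $\rho<1$, and gives $\mathbb E[V]\le k^{a+1}(2L+1)^2/(\lambda^*-\lambda)$. The claim follows from $N\le k+2L+1+V$, from $\lambda^*\ge1$, and from Little's law. ∎

After rescaling time, every workload in Section 3.1 satisfies these hypotheses for some $a$. This justifies the assertions in Section 3.2.

*Proof of Theorem 4.3(a).* Let a job's *size* be its server need times its mean duration, divided by $k$. Let $W$ be the total size present, and let $U$ be the fraction of busy servers. Put $\sigma=\lambda\,\mathbb E[\text{size}]$, so that $\mathbb E[U]=\sigma$. The saturated system has mean busy fraction $\lambda^*\mathbb E[\text{size}]\le1$, so $\sigma\le\rho$.

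If a job is waiting, then $U\ge1/2$. If none is waiting and the back is nonempty, then $U=1$. So when $U<1/2$, every job is in service and $W\le U$. In all states, then, $WU\ge(W-U)/2$. Sizes are at most 1, so

$$GW^2\le2W(\sigma-U)+\sigma+U\le-(1-2\sigma)W+\sigma+2U.$$

Hence $\mathbb E[W]\le3\sigma/(1-2\rho)$. Now apply Little's law, using $N\le k\bar\mu W$ and $\sigma\le\lambda\,\mathbb E[\text{server need}]/k$. ∎

## 8 Conclusion

For nonpreemptive First Fit-$k$, the additive error in the RESET formula cannot be bounded by any subexponential function of $k$. This holds already for three exponential classes with fixed rates, at any load above $1/2$. The saturated system gives the right stability threshold, but it hardly ever visits the mode that makes response times large. A polynomial error bound for finite skip models must therefore assume more about the policy or the workload.

Three questions remain. We do not know whether preemptive First Fit-$k$ admits a similar example. We do not know whether jobs needing more than $k/2+1$ servers can push the threshold below $1/2$. The gap between the exponents $k$ and $k\log k$ is also open.

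## Appendix A: Basic lemmas

*Proof of Lemma 3.1.* Part (a) follows by adding server needs. Parts (b) and (c) hold because no waiting job fits after a scan. For (d), an A that is not hidden has no older waiting job of another class. So the oldest waiting job is an A, and it fits after the completion.

For (e), the transition is a wide completion, which frees enough servers for a B. Suppose some waiting B were not unseen. Then only A jobs would precede the oldest waiting B in the scan. Either one of them or that B would start, which is a contradiction. Hence all waiting B jobs are unseen, and $x_B\le h+2$. It follows that $x_A+x_B=R+(1+1/m)x_B\le R+2h$. The transition does not lower $v$. ∎

*Proof of Lemma 3.2.* Once a small job fails to fit in a scan, no later job fits. Once a B fails to fit, no later wide job fits. A scan can therefore be carried out by revealing information one job at a time, without reading anything that is hidden when it ends. Revealed information never becomes hidden again, because the set of older waiting jobs only shrinks.

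Transition rates depend only on revealed information. By induction over transitions, the masked process is Markov, and the unread classes remain independent with their priors. The steady states are limits from the empty state or from $y^*$, both of which are proper.

At most three B jobs are not hidden. So $R-r$ is within 1 of the sum of $\mathbb 1_A-\mathbb 1_B/m$ over hidden jobs. This sum has at most $k$ independent centered terms in $[-1,1]$. The number of unseen wide jobs is binomial with mean at most $k/u$. Hoeffding's inequality bounds the probability of irregularity by

$$2e^{-(h-1)^2/(2k)}+e^{-2(h-k/u)^2/k}\le3e^{-h^2/(3k)}.\qquad∎$$

*Proof of Lemma 3.3.* For (a), a visit to $F$ either lasts until time $t$ or ends with an exit. Exits occur at rate at most $\Lambda\,\mathbb P(X_{t'}\in F)$ at time $t'$. Part (b) follows from $e^x\le1+x+x^2$ for $x\le1$. Part (c) follows from Dynkin's formula and Markov's inequality. ∎
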